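\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\Dh}{\widehat{D}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ours}{\texttt{ProVol}}
\newcommand{\oursAD}{\texttt{Ad-ProVol}}
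\newcommand{\eff}{\texttt{EffOrt}}

\title{On the Statistical Cost of Volume Minimization\\ in Conformal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal methods that minimize volume over a class of dimension $d$ are known to come within order $\sqrt{d/n}$ of the best interval of the class. We show that the leading cost is in fact set by the \emph{coverage profile} of that interval, namely its two conditional tail probabilities viewed as functions of the covariate. If the profile is within distance $\tau$ of a class of dimension $k$, the minimax excess volume is
\[
\sqrt{k/n}+\sqrt{\tau d/n}+(d/n)^{3/4}
\]
up to logarithms. The rate is attained by \ours, a split conformal method that does not know $\tau$ and satisfies an oracle inequality for every distribution. For additive noise of arbitrary law, $k=1$ and $\tau=0$. Learning the predictor then costs no more than calibrating it until $d$ reaches about $n^{1/3}$, and this threshold is sharp. In the same model, least squares and direct volume minimization are both limited to $\sqrt{d/n}$. We extend the upper bound to intervals of adaptive size and to convex prediction sets for multivariate outputs.
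\end{abstract}

\section{Introduction}

Let $(X,Y)\in\cX\times\R$ have an unknown law $P$, and let $\alpha\in(0,1)$. From a sample, Conformal Prediction (CP) \cite{vovk} builds a set $\Ch(x)$ such that, whatever $P$ is,
\begin{equation}\label{eq:valid}
\PP(Y\in\Ch(X))\ge 1-\alpha .
\end{equation}
Such a set is useful only if it is small. With $\lambda$ the Lebesgue measure, the target is a solution of
\begin{equation}\label{eq:opt}
\min_{C}\; V(C):=\E[\lambda(C(X))]\quad\text{s.t.}\quad P(C):=\PP(Y\in C(X))\ge1-\alpha .
\end{equation}

Le Bars and Humbert \cite{lbh} asked how much each step of split CP contributes to the gap between $V(\Ch)$ and this optimum. Their method \eff\ trains the predictor by solving an empirical version of \eqref{eq:opt}. Under a Lipschitz condition on quantiles, their bound charges $n_c^{-1/2}$ for calibrating on $n_c$ points, and about $\sqrt{d/n}$ for learning on $n$ points in a class of dimension $d$. They read this as evidence that learning is the expensive step.

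We ask when $\sqrt{d/n}$ really has to be paid. The answer depends on a quantity that plays no visible role in \eqref{eq:opt}: the way in which the oracle spreads its errors over the covariate space. Two boundaries that are crossed with the same conditional probability cover almost the same points, and this can be checked from data using only the regions where one boundary lies above the other. A class with many parameters therefore contains few essentially different intervals whose errors are spread in a simple way. Competing with these intervals is much cheaper than competing with the whole class.

\subsection{Main contributions}

\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:const} we introduce \ours\ and prove a \textbf{distribution-free oracle inequality} (Theorem~\ref{thm:main}). Against an interval whose profile is within $\tau$ of a class of dimension $k$, the price $\sqrt{d/n}$ drops to $\sqrt{k/n}+\sqrt{\tau d/n}+(d/n)^{3/4}$, up to a logarithm. No density, symmetry, moment or margin condition is needed.
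\item Theorem~\ref{thm:lower} shows that \textbf{each of the three terms is necessary}, for all valid procedures and all shapes of prediction sets. Proposition~\ref{prop:fail} shows that \textbf{\eff\ and least squares miss the optimal rate}, already for linear models with independent noise.
\item Section~\ref{sec:ext} gives the same upper bound for \textbf{intervals of adaptive size} and for \textbf{convex sets in any output dimension}.
\end{itemize}

These results are statistical. Like Theorem~1 of \cite{lbh}, they concern an exact minimizer of a nonconvex empirical problem, and we make no claim about running time.

\section{Background}

\subsection{Preliminaries on the calibration step}\label{sec:cal}

We have $n$ learning points and $n_c$ calibration points, all i.i.d.\ from $P$. We write $P_n$ for the empirical law of the learning points. The learning step returns a prediction set $\Ch_0$ and a score $s$ such that $\Ch_0(x)=\{y:s(x,y)\le0\}$. For an interval $[l(x),u(x)]$ we use $s(x,y)=\max\{l(x)-y,\,y-u(x)\}$.

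Let $\hat q$ be the $\lceil(n_c+1)(1-\alpha)\rceil$-th smallest calibration score, or $+\infty$ if this rank exceeds $n_c$. The output $\Ch(x)=\{y:s(x,y)\le\hat q\}$ satisfies \eqref{eq:valid} conditionally on the learning data \cite{papa,lei}. Fix $\delta\in(0,1/2]$ and set
\[
\eps_c=\frac1{n_c}+\sqrt{\frac{\log(1/\delta)}{2n_c}} .
\]
Conditionally on the learning data,
\begin{equation}\label{eq:cal}
P(\Ch_0)\ge1-\alpha+\eps_c\quad\Longrightarrow\quad \Ch\subset\Ch_0\text{ with probability at least }1-\delta .
\end{equation}
Indeed, by Hoeffding's inequality at least $n_c(1-\alpha)+1$ scores are nonpositive with that probability, and then $\hat q\le 0$.

\subsection{Problem statement}

Let $\cH$ be a class of real functions on $\cX$. A \emph{band} is a set $C(x)=[l(x),u(x)]$ with $l\le u$ in $\cH$. Its \emph{tail events} are $\{Y<l(X)\}$ and $\{Y>u(X)\}$. Its \emph{coverage profile} is the pair of their conditional probabilities given $X$. The user chooses a class $\Pi$ of functions $\cX\to[0,1]$ that contains the constants. The distance from the profile to this class is
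\[
\tau(C)=\inf_{\pi\in\Pi}\E\big|\PP(Y<l(X)\mid X)-\pi(X)\big|+\inf_{\pi\in\Pi}\E\big|\PP(Y>u(X)\mid X)-\pi(X)\big| .
\]

\begin{assumption}\emph{(Complexity).}\label{ass:vc}
The class $\cG=\{\{x:h(x)>h'(x)\}:h,h'\in\cH\}$ has VC dimension at most $d$. The class $\Pi$ has pseudo-dimension at most $k$, where $1\le k\le d$.
\end{assumption}

This assumption does not involve $P$. The condition on $\cG$ holds for every vector space of dimension $d$. It also holds for ReLU networks, with $d$ of the order of the usual VC bound \cite{bhlm}.

\begin{example}\emph{(Bands with $\tau=0$).}\label{ex}
\begin{enumerate}[leftmargin=*]
\item \emph{Additive noise.} Let $Y=f(X)+\xi$, with $\xi$ independent of $X$ and of arbitrary law. Every band $f+[a,b]$ has a constant profile, so $\tau=0$ with $k=1$. These bands include a best band of each constant size, because $\PP(|Y-g(X)|\le t)\le\max_b\PP(|\xi-b|\le t)$ for every $g$.
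\item \emph{Conditional quantiles.} If the conditional laws of $Y$ are atomless, with quantiles $q_a(x)$, every band $[q_a,q_b]$ has a constant profile. The noise may depend on $x$ in any way.
\item \emph{Strata.} Let the law of $Y-f(X)$ given $X$ depend only on which of $k$ known strata contains $X$. A band that adds a stratum-specific interval to $f$ has $\tau=0$, for $\Pi$ the functions that are constant on strata.
\end{enumerate}
\end{example}

Put $v=(d+\log(1/\delta))/n$ and $\eta=v\log(e/v)$. We assume $v\le1$, so that $v\le\eta\le2\sqrt v$. Our bounds are expressed through the nondecreasing function
\begin{equation}\label{eq:rate}
r(\tau)=\min\Big\{\sqrt v,\ \ \sqrt{\frac{k+\log(1/\delta)}{n}}+\sqrt{(\tau+\sqrt v)\,\eta}\Big\}.
\end{equation}
We write $a\lesssim b$ when $a$ is at most a numerical constant times $b$. As usual, we take suprema to be measurable and empirical minima to be attained. An approximate minimizer adds its optimization error to the volume bounds.

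\subsection{Related work}

\paragraph{Volume guarantees.} The analysis of \cite{lbh} builds on the theory of minimum volume sets \cite{scott}. Related uniform convergence arguments appear in \cite{chen,bai,yang,gao}, where the complexity of the whole class enters at order $n^{-1/2}$. Lei et al.\ \cite{lei} obtain a learning term that is quadratic in the regression error, but they need symmetric noise with a smooth density. Recent work treats conformalized quantile regression \cite{yao}, the allocation of $\alpha$ between the tails \cite{wang} and the choice of the split \cite{das}, under regularity conditions on $P$.

\paragraph{Conditional coverage.} Coverage errors on groups of covariates are controlled in \cite{jung,gibbs} and imposed as constraints on length minimization in \cite{kiyani}. A penalty promoting conditional coverage is used in \cite{feldman}. In these works conditional coverage is the goal. We use a statistic of the same kind to estimate \emph{marginal} coverage more accurately.

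\paragraph{Origin of the tools.} Testing on the sets $\{h>h'\}$ goes back to Yatracos \cite{yatracos}, and is close to regression depth \cite{depth}. Manski \cite{manski} estimates a regression by making the residuals look independent of the covariates. Compton and Schramm \cite{cs} use tests of this type for adaptive linear regression. They also meet a fraction $(d/n)^{3/4}$, as a threshold for exploiting low-noise observations. The exponent $3/4$ is familiar from Bahadur's remainder \cite{bahadur}, and the regime $d\ll n^{1/3}$ from the empirical process of least squares residuals with smooth noise \cite{cl}. Chaining, localization and data-dependent penalties \cite{bbl,luck} are standard. To our knowledge, the deviation inequality of Proposition~\ref{prop:dev} and the resulting minimax rate are new.

\section{Intervals with constant size}\label{sec:const}

As in \cite{lbh}, we start with a class $\cF$ of predictors and the bands
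\[
\cC^{\rm const}=\{[f-t,f+t]:f\in\cF,\ t\ge0\},\qquad \cH=\cF+\R .
\]
The volume $V(C)=2t$ is known, so only the coverage has to be estimated.

\subsection{A tail event is determined by its profile}

This subsection applies to any $\cH$. For an event $B$ and $\pi\in\Pi$, define
\[
D(B,\pi)=\sup_{G\in\cG}\big|\E[\1_G(X)(\1_B-\pi(X))]\big|,\qquad D(B)=\inf_{\pi\in\Pi}D(B,\pi).
\]
For a band $C$, let $D(C)$ be the sum of $D(B)$ over its two tail events. Conditioning on $X$ gives $D(C)\le\tau(C)$. Unlike $\tau(C)$, the quantity $D(C)$ can be estimated under every law. We write $\Dh(C)$ for its value under $P_n$.

\begin{lemma}\label{lem:rigid}
Let $h,h'\in\cH$, $B=\{Y<h(X)\}$ and $B'=\{Y<h'(X)\}$. For all $\pi,\pi'\in\Pi$,
\[
P(B\sd B')\le 2D(B,\pi)+2D(B',\pi')+\E|\pi(X)-\pi'(X)| .
\]
The same holds for two upper tail events.
\end{lemma}

\begin{proof}
Let $\sigma=\1_{\{h>h'\}}-\1_{\{h'>h\}}$, evaluated at $X$. Pointwise,
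\[
|\1_B-\1_{B'}|=\sigma(\1_B-\1_{B'})=\sigma(\1_B-\pi)-\sigma(\1_{B'}-\pi')+\sigma(\pi-\pi').
\]
Take expectations. For upper tail events, replace $\sigma$ by $-\sigma$.
\end{proof}

At resolution $\rho$, the tail events with $D(B)\le\rho$ are thus no more numerous than the elements of $\Pi$. Using this at all resolutions gives the following inequality (proof in Appendix~\ref{app:dev}).

\begin{proposition}\label{prop:dev}
There is a numerical constant $K_0$ such that, under Assumption~\ref{ass:vc} and for every $P$, with probability at least $1-\delta$ all bands $C$ satisfy
\begin{equation}\label{eq:dev}
|P_n(C)-P(C)|\le K_0\,r(D(C))\qquad\text{and}\qquad|\Dh(C)-D(C)|\le K_0\sqrt v .
\end{equation}
\end{proposition}

So a band whose tail errors look simple on the learning data cannot have overfitted much, however it was selected.

\subsection{\ours: PROfile-penalized VOLume minimization}

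Let $K_1=\sqrt{1+K_0}$ and $\kappa=K_0K_1$. The method has two steps.
\begin{enumerate}
\item Let $\Ch_0=[\hat f-\hat t,\hat f+\hat t]$ minimize $V(C)$ over $\cC^{\rm const}$ subject to
\begin{equation}\label{eq:constraint}
P_n(C)-\kappa\,r(\Dh(C))\ \ge\ 1-\alpha+\eps_c .
\end{equation}
If no band is feasible, output $\R$.
\item Calibrate $\Ch_0$ as in Section~\ref{sec:cal}. This is ordinary split CP with the score $|y-\hat f(x)|$.
\end{enumerate}
Removing the penalty and $\eps_c$ from \eqref{eq:constraint} gives back \eff.

\subsection{Theoretical analysis}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:vc} hold and let $K=K_0+\kappa K_1$. For every law $P$, the output $\Ch$ of \ours\ has the following properties.
\begin{enumerate}[leftmargin=*]
\item It satisfies \eqref{eq:valid}, conditionally on the learning data.
\item With probability at least $1-2\delta$,
\begin{equation}\label{eq:oracle}
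V(\Ch)\le\inf\big\{V(C):\ C\in\cC^{\rm const},\ \ P(C)\ge1-\alpha+\eps_c+K\,r(\tau(C))\big\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The first point was recalled in Section~\ref{sec:cal}. For the second, we follow the scheme of \cite{scott,lbh} on the event \eqref{eq:dev}. On it, $\Dh(C)+\sqrt v$ and $D(C)+\sqrt v$ are within a factor $1+K_0$ of each other. Hence $r(\Dh(C))$ and $r(D(C))$ are within a factor $K_1$.

\underline{Step 1:} every band $C$ in the infimum is feasible. Since $D(C)\le\tau(C)$,
\[
P_n(C)-\kappa\, r(\Dh(C))\ge P(C)-(K_0+\kappa K_1)\,r(D(C))\ge1-\alpha+\eps_c .
\]
Therefore $V(\Ch_0)\le V(C)$.

\underline{Step 2:} the learned band has enough coverage, because
\[
P(\Ch_0)\ge P_n(\Ch_0)-K_0K_1\,r(\Dh(\Ch_0))\ge1-\alpha+\eps_c .
\]
We conclude with \eqref{eq:cal}.
\end{proof}

Consider Example~\ref{ex}.1, with $f+\R\subset\cF$ and $\delta$ fixed. For \emph{every} noise law and \emph{every} design, $\Ch$ is then no longer than the shortest interval that contains $\xi$ with probability
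\[
1-\alpha+O\Big(n_c^{-1/2}+n^{-1/2}+(d/n)^{3/4}\sqrt{\log(en/d)}\Big).
\]
If $n=n_c$ and $d\le n^{1/3}/\log^{2/3}n$, this slack has the same order as when $f$ is known.

To turn \eqref{eq:oracle} into an excess volume, we use the H\"older condition of \cite{lbh}. We need it only at the oracle. Let $C^*=[f^*-t^*,f^*+t^*]$ solve \eqref{eq:opt} over $\cC^{\rm const}$.

\begin{assumption}\emph{(Regularity at the oracle).}\label{ass:reg}
The variable $|Y-f^*(X)|$ is atomless. For some $L>0$, $\gamma\in(0,1]$ and $r_0\in(0,\alpha)$, its quantile function satisfies $Q(1-\alpha+\eps)-Q(1-\alpha)\le L\eps^\gamma$ for all $\eps\in[0,r_0]$.
\end{assumption}

\begin{corollary}\label{cor}
Let Assumptions~\ref{ass:vc} and~\ref{ass:reg} hold, and let $\eps=2\eps_c+2(K+K^2)\,r(\tau(C^*))$. If $\eps\le r_0$, then $V(\Ch)\le V(C^*)+2L\eps^\gamma$ with probability at least $1-2\delta$.
\end{corollary}

\begin{proof}
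Let $C$ have center $f^*$ and half-width $Q(1-\alpha+\eps)$, and write $\tau^*=\tau(C^*)$. Passing from $C^*$ to $C$ removes total mass $\eps$ from the tail events, so $\tau(C)\le\tau^*+\eps$. Since $\eta\le2\sqrt v$, we have $\eta\le2r(0)\le 2r(\tau^*)$. Thus
\[
\eps_c+Kr(\tau(C))\le\eps_c+Kr(\tau^*)+K\sqrt{\eps\eta}\le\eps_c+Kr(\tau^*)+\frac\eps2+\frac{K^2\eta}2\le\eps .
\]
So $C$ is admissible in \eqref{eq:oracle}, and $V(C)\le V(C^*)+2L\eps^\gamma$.
\end{proof}

Since $r\le\sqrt v$, the learning term is at most of order $v^{\gamma/2}$, which is the rate of \cite[Theorem~1]{lbh} for a class of dimension $d$. For fixed $\delta$ it is of smaller order whenever $k\ll d\ll n$ and $\tau(C^*)\log(n/d)\ll1$.

\subsection{Optimality of the rate, sub-optimality of \eff\ and least squares}

Let $\cP(\tau)$ be the set of laws with $|Y|\le2$ for which some $C^*\in\cC^{\rm const}$
\begin{itemize}
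\item solves \eqref{eq:opt} among \emph{all} measurable prediction sets,
\item has $\tau(C^*)\le\tau$, and
\item satisfies Assumption~\ref{ass:reg} with $\gamma=1$, $r_0=\alpha/2$ and $L=L_\alpha$, a large enough constant depending only on $\alpha$.
\end{itemize}
A \emph{procedure} is any map, possibly randomized, from $N$ observations to a measurable prediction set. We write $c_\alpha$ for positive constants that depend only on $\alpha$.

\begin{theorem}\label{thm:lower}
Let $k\le d\le N$ and $\tau\in[0,1]$. Suppose that $\cF$ realizes every vector of $\R^d$ on some points $x_1,\dots,x_d$, and that $\Pi$ realizes every vector of $[0,1]^k$ on $x_1,\dots,x_k$. Then every procedure that satisfies \eqref{eq:valid} on $\cP(\tau)$ has
\[
\sup_{P\in\cP(\tau)}\ \E\,V(\Ch)-V(C^*)\ \ge\ c_\alpha\bigg(\sqrt{\frac kN}+\sqrt{\frac{\tau d}N}+\Big(\frac dN\Big)^{3/4}\bigg).
\]
\end{theorem}

\begin{proof}[Proof sketch (details in Appendix~\ref{app:lower})]
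For the last term, give the noise density jumps of height $s$ at the ends of its shortest interval. Misplacing the interval by $\Delta$ costs order $s\Delta$ in volume. The squared Hellinger distance of such a shift is of order $\Delta^2+s^2\Delta$. With $N/d$ observations per parameter, the shift cannot be detected reliably when $\Delta=s^2$ is a small multiple of $\sqrt{d/N}$. The other two terms come from tilting a flat density.
\end{proof}

The hypotheses of Theorem~\ref{thm:lower} and Assumption~\ref{ass:vc} hold together for every $d$-dimensional vector space $\cF$ that contains the indicators of $k$ strata, with $\Pi$ as in Example~\ref{ex}.3. For $k=1$ this means every linear model with an intercept.

For the matching upper bound, run \ours\ with an even split and $\delta=1/N$, and intersect its output with $[-2,2]$. Apply Corollary~\ref{cor}, and use the bound $V\le4$ on its failure event or when $\eps>r_0$ or $v>1$. This gives the rate of Theorem~\ref{thm:lower} up to a factor of order $(\log N)^{5/4}$. \emph{The minimax excess volume is therefore determined up to logarithms.}

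In all the laws used for the lower bound, $C^*$ has conditional coverage exactly $1-\alpha$. Taking $k=1$ and $\tau=1$ shows that this property alone gives no improvement on $\sqrt{d/N}$. The two tails have to be considered separately.

We now turn to existing methods. For a design supported on $x_1,\dots,x_d$, call a procedure \emph{sign-equivariant} if, for every $\sigma\in\{\pm1\}^d$, multiplying the responses at each $x_j$ by $\sigma_j$ turns the output into $(\sigma_j\Ch(x_j))_{j\le d}$, in law. With symmetric tie-breaking, this covers \eff\ and \texttt{Ad-EffOrt} \cite{lbh}, split CP trained with any even loss, and equal-tailed conformalized quantile regression \cite{romano} over $\cF$.

\begin{proposition}\label{prop:fail}
In the setting of Theorem~\ref{thm:lower}, let $d\ge2$. Consider a procedure that satisfies \eqref{eq:valid} on $\cP(0)$ and either
\begin{enumerate}[(i)]
\item is sign-equivariant, or
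\item outputs $\hat f(x)+\widehat S$, where $\hat f$ is the least squares fit on $n\ge d$ of the observations and $\widehat S\subset\R$ is any data-dependent Borel set.
\end{enumerate}
Then $\E V(\Ch)-V(C^*)\ge c_\alpha\sqrt{d/N}$ for some $P\in\cP(0)$ with additive noise independent of $X$.
\end{proposition}

The proof is in Appendix~\ref{app:fail}. Direct volume minimization fails because it ignores that the noise law is shared across covariates. Least squares fails because it ignores the density near the endpoints, even if the offset interval is optimized afterwards.

\section{Extension to adaptive size and multivariate outputs}\label{sec:ext}

\subsection{\oursAD}

Let $\cC$ be any class of bands with endpoints in $\cH$, for instance the bands $[f-s,f+s]$ of \cite[Section~4]{lbh}. If the law of $X$ is known, Theorem~\ref{thm:main} and its proof hold for $\cC$ without change. Otherwise $V(C)$ must be estimated, and a uniform bound on that error would bring back $\sqrt{d/n}$. The next condition makes Lemma~\ref{lem:rigid} apply to volumes too.

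\begin{assumption}\label{ass:dens}
The functions of $\cH$ take values in $[0,1]$ and include the constants in $[0,1]$. Given $X$, the response has a density on $\R$ that is at least $1/L$ on $[0,1]$, for a known $L\ge1$.
\end{assumption}

\oursAD\ minimizes $P_n(u-l)+\kappa\sqrt L\,r(\Dh(C))$ over $C=[l,u]\in\cC$, subject to \eqref{eq:constraint}. It then calibrates as in Section~\ref{sec:cal}.

\begin{theorem}\label{thm:adap}
\oursAD\ satisfies \eqref{eq:valid} for every law. Under Assumptions~\ref{ass:vc} and~\ref{ass:dens}, with probability at least $1-3\delta$,
\[
V(\Ch)\le\inf\big\{V(C)+K\sqrt L\,r(\tau(C)):\ C\in\cC,\ \ P(C)\ge1-\alpha+\eps_c+K\,r(\tau(C))\big\}.
\]
In particular, let $\eps=\eps_c+Kr(0)$. On the same event, for every $a$ such that $[q_a,q_{a+1-\alpha+\eps}]\in\cC$,
\[
V(\Ch)\le\E[q_{a+1-\alpha}(X)-q_a(X)]+2L\eps .
\]
\end{theorem}

The proof is in Appendix~\ref{app:adap}. With $k=1$, the method competes with the best allocation of $\alpha$ between the two tails at rate $n_c^{-1/2}+n^{-1/2}+(d/n)^{3/4}$, up to a logarithm. The conditional density need not be continuous or bounded above.

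\begin{remark}\label{rem:mono}
The class $\Pi$ may be nonparametric. Suppose only that its level sets $\{\pi>s\}$ form a class of VC dimension at most $k\le d$. Then Theorems~\ref{thm:main} and~\ref{thm:adap} hold with the term $\sqrt{(k+\log(1/\delta))/n}$ of \eqref{eq:rate} multiplied by $\log^{3/2}(e/v)$; see Appendix~\ref{app:mono}. This allows tail probabilities that are arbitrary monotone functions of a low-dimensional model for the noise scale.
\end{remark}

\subsection{Convex prediction sets}

Let now $Y\in\R^q$, and let $\cF$ be a class of maps $\cX\to\R^q$. Let $\cA$ be a class of compact convex sets that is stable under translations and has VC dimension at most $k$. We consider the sets $C(x)=f(x)+A$ with $f\in\cF$ and $A\in\cA$, whose volume $\lambda(A)$ is known.

There are no tail events here. We replace them by sets obtained by sweeping $A$ along a half-line. For $g\in\cF-\cF$, $A\in\cA$, $a\in\{0,1\}$ and $b\in\{\pm1\}$, put
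\[
S(x,x')=A+a\,g(x')+b\,\R_+\big(g(x)-g(x')\big).
\]
Let $(X',Y')$ be an independent copy of $(X,Y)$, and write $R=Y-f(X)$ and $R'=Y'-f(X')$. For $C=f+A$, define
\begin{align*}
D(C)=D(f)&=\sup_{S}\big|\PP(R\in S(X,X'))-\PP(R'\in S(X,X'))\big|,\\
\tau(C)&=2\,\E\sup_{T\text{ closed convex}}\big|\PP(R\in T\mid X)-\PP(R\in T)\big| .
\end{align*}
Conditioning on $(X,X')$ gives $D(C)\le\tau(C)$. Moreover $\tau(C)=0$ when $R$ is independent of $X$. Let $\Dh$ be the empirical version of $D$ on $\lfloor n/2\rfloor$ disjoint pairs. We run \ours\ with this $\Dh$ and the score $\mathrm{dist}(y,\Ch_0(x))$.

\begin{theorem}\label{thm:multi}
Suppose that the two classes of events $\{R\in S(X,X')\}$ and $\{R'\in S(X,X')\}$, indexed by $(f,S)$, have VC dimension at most $d$, where $d\ge k\ge1$. Then both conclusions of Theorem~\ref{thm:main} hold for the sets $f+A$, for every law, with numerical constants that do not depend on $q$.
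\end{theorem}

The proof is in Appendix~\ref{app:multi}. For affine maps $\R^p\to\R^q$ and ellipsoids, $k\lesssim q^2$ and $d\lesssim q(p+q)$. With additive noise, the learning slack is then $q/\sqrt n+(q(p+q)/n)^{3/4}$ up to a logarithm. Uniform convergence gives $\sqrt{q(p+q)/n}$.

\section{Conclusion}

At first order, the cost of learning a short prediction interval is determined by the coverage profile of the oracle. When this profile is simple, the dimension of the predictor class enters only through $(d/n)^{3/4}$, and no valid method does better. Empirical volume minimization does not achieve this rate, but it does once a penalty based on conditional coverage is added to its constraint.

We have not optimized the constant $\kappa$, and logarithmic gaps remain between our bounds. It would also be useful to identify the classes and laws for which the learning step of \ours\ can be carried out in polynomial time.

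\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Proofs of main results}

We say that a statement holds \emph{with high probability} if it fails with probability at most $c\delta$, where the numerical constant $c$ can be made as small as we wish by enlarging the constants in $\lesssim$. We take $K_0$ large enough for all the results of this appendix.

We use three classical facts. For (a), see \cite[Theorems 2.6.7 and 2.14.1]{vdv} and the bounded differences inequality. For (b), see \cite[Theorem 5.1]{bbl} and Sauer's lemma. Part (c) follows from the covering bound $e(k+1)(2e/\rho)^k$ of \cite{haussler}, used at radius $\rho/2$.

\begin{lemma}\label{lem:facts}
For any law $P$:
\begin{enumerate}[(a)]
\item For a class of $[0,1]$-valued functions of pseudo-dimension $O(d)$, with high probability $\sup_g|(P_n-P)g|\lesssim\sqrt v$.
\item For a class of events of VC dimension $O(d)$, with high probability all its members $B$ satisfy $|(P_n-P)(B)|\lesssim\sqrt{P(B)\eta}+\eta$.
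\item For $\rho\in(0,1]$, a class of $[0,1]$-valued functions of pseudo-dimension at most $k$ can be partitioned into at most $(60/\rho)^k$ parts of $L^1(P)$-diameter at most $\rho$.
\end{enumerate}
\end{lemma}

Recall also that pairwise intersections and differences of sets from two classes of VC dimension $O(d)$ form a class of VC dimension $O(d)$.

\subsection{Proof of Proposition~\ref{prop:dev}}\label{app:dev}

We begin with a chaining lemma in which the length of the chain depends on the function.

\begin{lemma}\label{lem:chain}
Let $(g_t)_{t\in T}$ be $[0,1]$-valued functions whose level sets $\{g_t>s\}$, for $t\in T$ and $s\in[0,1]$, form a class of VC dimension $O(d)$. Let $D:T\to[0,1]$ be nonrandom and let $M\ge1$. Suppose that, for each $\rho\in(0,1]$, the set $\{t:D(t)\le\rho\}$ has a partition into at most $(60/\rho)^k$ parts, within each of which $P|g_t-g_{t'}|\le M\rho$. Then, with high probability,
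\[
|(P_n-P)g_t|\lesssim\sqrt M\,r(D(t))\qquad\text{for all }t\in T .
\]
\end{lemma}

\begin{proof}
Write $g_t=\int_0^1\1\{g_t>s\}\,ds$. Lemma~\ref{lem:facts}(a), applied to the level sets, gives the bound $\sqrt v$. It remains to obtain the second expression in \eqref{eq:rate}.

Let $\ell=k+\log(1/\delta)$, so that $\ell/n\le v$. Let $J\ge0$ be the largest integer with $2^{-J}\ge\sqrt v$. Set $T_j=\{t:D(t)\le2^{-j}\}$, so that $T=T_0\supset\dots\supset T_J$. Fix a nonrandom representative in each part of the partition of $T_j$. For $t\in T_j$, let $t_j$ be the representative of its part.

\underline{Step 1: coarse scales.} There are at most $60^k$ values of $t_0$. By Hoeffding's inequality, with high probability all of them satisfy $|(P_n-P)g_{t_0}|\lesssim\sqrt{\ell/n}$.

For $1\le j\le J$, there are at most $(60\cdot2^j)^{2k}$ pairs $(t_{j-1},t_j)$ with $t\in T_j$. The function $g_{t_j}-g_{t_{j-1}}$ is bounded by $1$. By the triangle inequality through $g_t$, its $L^1(P)$ norm is at most $3M2^{-j}$, and hence so is its variance. Apply Bernstein's inequality and a union bound, giving level $j$ a failure probability proportional to $2^{-j}\delta$. With high probability, for all these $j$ and all $t\in T_j$,
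\begin{equation}\label{eq:link}
|(P_n-P)(g_{t_j}-g_{t_{j-1}})|\lesssim\sqrt{\frac{M2^{-j}\,j\ell}{n}}+\frac{j\ell}{n}.
\end{equation}
We have $J^2v\lesssim v^{3/4}\le(\sqrt v\,\eta)^{1/2}$. Summing over the levels therefore gives
\begin{equation}\label{eq:coarse}
|(P_n-P)g_{t_j}|\lesssim\sqrt{M\ell/n}+(\sqrt v\,\eta)^{1/2}\qquad\text{for all }j\le J,\ t\in T_j .
\end{equation}

\underline{Step 2: last link.} Apply Lemma~\ref{lem:facts}(b) to the sets $\{g_t>s\}\setminus\{g_{t'}>s\}$. Integrate over $s$ and use Jensen's inequality. With high probability, for all $t,t'$,
\[
|(P_n-P)(g_t-g_{t'})|\lesssim\sqrt{\eta\,P|g_t-g_{t'}|}+\eta .
\]
Given $t$, take the largest $j\le J$ with $t\in T_j$. Then $2^{-j}\le2(D(t)+\sqrt v)$, and so $P|g_t-g_{t_j}|\le2M(D(t)+\sqrt v)$. Also $\eta\le(2\sqrt v\,\eta)^{1/2}$. Taking $t'=t_j$ and adding \eqref{eq:coarse} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dev}]
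The lower tail events $B_h=\{Y<h(X)\}$ have VC dimension at most $d$. To see this, suppose that they shatter the points $(x_i,y_i)$, $i\le m$, and let $h_I$ pick out the subset $I$. Then $h_I(x_i)>h_{I^c}(x_i)$ exactly when $i\in I$, so $\cG$ shatters the $x_i$.

Fix $\rho\in(0,1]$. For each $h$ with $D(B_h)\le\rho$, choose $\pi_h\in\Pi$ with $D(B_h,\pi_h)\le2\rho$. Partition $\Pi$ as in Lemma~\ref{lem:facts}(c), and group the functions $h$ according to the part that contains $\pi_h$. By Lemma~\ref{lem:rigid}, within each group
\begin{equation}\label{eq:groups}
P(B_h\sd B_{h'})\le9\rho .
\end{equation}
Lemma~\ref{lem:chain} with $M=9$ gives $|(P_n-P)(B_h)|\lesssim r(D(B_h))$ for all $h$. Upper tail events are treated in the same way. The complement of a band is the disjoint union of its two tail events, and $r$ is nondecreasing. This proves the first inequality of \eqref{eq:dev}.

For the second, each tail contributes to $|\Dh(C)-D(C)|$ at most
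\[
\sup_{G,B}|(P_n-P)(\1_G\1_B)|+\sup_{G,\pi}|(P_n-P)(\1_G\pi)| .
\]
Both classes have pseudo-dimension $O(d)$, because $k\le d$. Lemma~\ref{lem:facts}(a) concludes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\underline{\textbf{Step 1}: reduction to two densities.} We use Assouad's method \cite{tsybakov}. Let $0<\Delta\le t$ and $I_\pm=[\pm\Delta-t,\pm\Delta+t]$, so that $\lambda(I_+\sd I_-)=4\Delta$. Let $p_\pm$ be densities, and let $\zeta,b>0$ and $m\le d$ be such that
\begin{enumerate}[(H1)]
\item $\int_{I_\pm}p_\pm=1-\alpha$ and $\{p_\pm>\zeta\}\subset I_\pm\subset\{p_\pm\ge\zeta\}$;
\item $|p_\pm-\zeta|\ge b$ on $I_+\sd I_-$;
\item $\int(\sqrt{p_+}-\sqrt{p_-})^2\le m/(4N)$.
\end{enumerate}
For $\sigma\in\{\pm\}^m$, let $P_\sigma$ be the law under which $X$ is uniform on $x_1,\dots,x_m$ and $Y$ has density $p_{\sigma_j}$ given $X=x_j$. By the hypothesis on $\cF$, some $C^*\in\cC^{\rm const}$ has $C^*(x_j)=I_{\sigma_j}$ for all $j$. Put $W_\pm(A)=\int_{A\sd I_\pm}|p_\pm-\zeta|$. By (H1), every prediction set $C$ satisfies
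\begin{equation}\label{eq:lagr}
\zeta\big(V(C)-V(C^*)\big)-\big(P_\sigma(C)-(1-\alpha)\big)=\frac1m\sum_{j=1}^mW_{\sigma_j}(C(x_j)).
\end{equation}
The right side is nonnegative, so $C^*$ solves \eqref{eq:opt} among all measurable sets.

Each point of $I_+\sd I_-$ lies in $A\sd I_+$ or in $A\sd I_-$. By (H2), $W_+(A)+W_-(A)\ge4b\Delta$ for every $A$. Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. By (H3) and the subadditivity of the squared Hellinger distance, the total variation distance between $P_\sigma^{\otimes N}$ and $P_{\sigma'}^{\otimes N}$ is at most $1/2$. Hence
\[
\E_\sigma W_{\sigma_j}(\Ch(x_j))+\E_{\sigma'}W_{\sigma'_j}(\Ch(x_j))\ge2b\Delta .
\]
Now take expectations in \eqref{eq:lagr} and average over $\sigma$. For a procedure that satisfies \eqref{eq:valid} under every $P_\sigma$, we get
\begin{equation}\label{eq:assouad}
2^{-m}\sum_\sigma\big(\E_\sigma V(\Ch)-V(C^*)\big)\ge b\Delta/\zeta .
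\end{equation}

\underline{\textbf{Step 2}: the term $(d/N)^{3/4}$.} Let $\varphi(y)=\frac{15}{16}(1-y^2)^2\1_{[-1,1]}(y)$ and $\Phi(t)=\int_{-t}^t\varphi$. For $0<s\le(1-\alpha)/2$, define $t$ by $(1-s)\Phi(t)+s=1-\alpha$, and set
\begin{equation}\label{eq:jump}
p=(1-s)\varphi+\frac{s}{2t}\1_{[-t,t]},\qquad\zeta=(1-s)\varphi(t)+\frac s{4t}.
\end{equation}
We have $(1-\alpha)/2\le\Phi(t)\le1-\alpha$. It follows that $(1-\alpha)/4\le t<1$, that $\varphi(t)\ge c_\alpha$, and that $\zeta\le3/2$. Moreover $p\ge\zeta+s/4$ on $[-t,t]$ and $p\le\zeta-s/4$ outside. So $p_\pm=p(\cdot\mp\Delta)$ satisfy (H1) and (H2) with $b=s/4$.

Since $t$ and $\varphi(t)$ are bounded below, the jump $\beta$ of $\sqrt p$ at $\pm t$ is at most $s/c_\alpha$. The function $\sqrt p-\beta\1_{[-t,t]}$ is $2$-Lipschitz and supported in $[-1,1]$. Therefore
\[
\int(\sqrt{p_+}-\sqrt{p_-})^2\le(\Delta^2+s^2\Delta)/c_\alpha .
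\]
Take $m=d$, $s=\sqrt\Delta$, and $\Delta$ equal to $\sqrt{d/N}$ times a small constant depending on $\alpha$. Then $s\le(1-\alpha)/2$, $\Delta\le t$, and (H3) holds.

Under each $P_\sigma$ the noise has density $p$ and is independent of $X$. So $\tau(C^*)=0$ and $|Y|\le2$. The $(1-\alpha/2)$-quantile of the absolute noise is at most $\Phi^{-1}(1-\alpha/2)<1$. Up to that point, the density of the absolute noise is at least $\varphi\ge c_\alpha$, which gives Assumption~\ref{ass:reg}. Thus $P_\sigma\in\cP(0)$, and \eqref{eq:assouad} gives the lower bound $s\Delta/6\ge c_\alpha(d/N)^{3/4}$.

\underline{\textbf{Step 3}: the other two terms.} Let $\Delta_0=\min(\alpha,1-\alpha)/4$. For $0<\Delta\le\Delta_0$ and $m\le d$, set
\begin{equation}\label{eq:tilt}
s=\min\Big\{\frac12,\sqrt{\frac m{32N\Delta}}\Big\},\qquad t=\frac{1-\alpha}2-s\Delta,\qquad p_\pm=\1_{[-1/2,1/2]}\pm s(\1_{I_+}-\1_{I_-}).
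\end{equation}
Then $\Delta\le t\le1/2-\Delta$ and $\int_{I_\pm}p_\pm=2t+2s\Delta=1-\alpha$. So (H1) and (H2) hold with $\zeta=1$ and $b=s$. Condition (H3) holds because
\[
\int(\sqrt{p_+}-\sqrt{p_-})^2=4\Delta(\sqrt{1+s}-\sqrt{1-s})^2\le8\Delta s^2 .
\]
The absolute residual has density at least $1/2$ on its support, which is an interval, so Assumption~\ref{ass:reg} holds with $L=2$. The lower tail probabilities under $p_+$ and $p_-$ are $\frac12-t+\Delta-2s\Delta$ and $\frac12-t-\Delta$. The upper ones are the same two numbers, exchanged. They differ by at most $2\Delta$, so $\tau(C^*)\le2\Delta$. The right side of \eqref{eq:assouad} equals
\begin{equation}\label{eq:tiltbound}
s\Delta=\min\Big\{\frac\Delta2,\ \sqrt{\frac{m\Delta}{32N}}\Big\}.
\end{equation}

First take $m=k$ and $\Delta=\Delta_0$. By the hypothesis on $\Pi$ we have $\tau(C^*)=0$, and \eqref{eq:tiltbound} is at least $c_\alpha\sqrt{k/N}$.

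Next, if $\tau\ge\sqrt{d/N}$, take $m=d$ and $\Delta=\Delta_0\tau$. Then $P_\sigma\in\cP(\tau)$, and \eqref{eq:tiltbound} is at least $c_\alpha\sqrt{\tau d/N}$. If $\tau<\sqrt{d/N}$, then $\sqrt{\tau d/N}\le(d/N)^{3/4}$, which Step~2 already covers.

The largest of the three bounds is at least a third of their sum. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

\underline{Case (i).} Use \eqref{eq:tilt} with $m=d$ and $\Delta=\Delta_0$. Let $P$ be the law $P_\sigma$ with $\sigma=(+,\dots,+)$. Under $P$ the response is independent of $X$, so $P\in\cP(0)$.

Since $p_-(y)=p_+(-y)$, each $P_\sigma$ is the image of $P$ under $(x_j,y)\mapsto(x_j,\sigma_jy)$. A sign-equivariant procedure therefore has the same coverage and the same expected volume under all the $P_\sigma$. It is valid under each of them, and the average in \eqref{eq:assouad} equals its excess volume under $P$. By \eqref{eq:tiltbound}, this is at least $c_\alpha\sqrt{d/N}$.

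\underline{Case (ii).} Let $X$ be uniform on $x_1,\dots,x_d$. Let $Y$ be independent of $X$, with the density \eqref{eq:jump} for $s=(1-\alpha)/2$. As in Step~2, this law belongs to $\cP(0)$, with oracle $I=[-t,t]$. The fitted value $e_j=\hat f(x_j)$ is the mean of the $n_j$ responses observed at $x_j$, with the convention $e_j=0$ if $n_j=0$. The identity \eqref{eq:lagr} holds with $I$ in place of $I_\pm$. Together with validity, it gives
\[
\E V(\Ch)-V(C^*)\ge\frac s{6d}\sum_{j=1}^d\E\,\lambda\big(\widehat S\sd(I-e_j)\big).
\]
For $i\ne j$, the triangle inequality and $|e_i-e_j|\le2$ give
\[
\lambda\big(\widehat S\sd(I-e_i)\big)+\lambda\big(\widehat S\sd(I-e_j)\big)\ge2\min\{|e_i-e_j|,2t\}\ge2t\,|e_i-e_j| .
\]
Given the counts, $e_i$ and $e_j$ are independent and centered, so $\E|e_i-e_j|\ge\E|e_j|$. Given a count $n_j\ge1$, H\"older's inequality yields $\E|e_j|\ge(\E e_j^2)^{3/2}(\E e_j^4)^{-1/2}\ge c_\alpha/\sqrt{n_j}$. Finally, $\PP(1\le n_j\le4n/d)\ge1-1/e-1/4$. Averaging over the pairs $(i,j)$, the excess volume is at least $c_\alpha\sqrt{d/n}\ge c_\alpha\sqrt{d/N}$. \qed

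\subsection{Proof of Theorem~\ref{thm:adap}}\label{app:adap}

Validity follows from Section~\ref{sec:cal}. By Assumption~\ref{ass:dens}, $P|h-h'|\le L\,P(B_h\sd B_{h'})$. So the groups in \eqref{eq:groups} have $L^1$-diameter at most $9L\rho$ as sets of functions. The level sets $\{h>s\}$ belong to $\cG$, because $\cH$ contains the constants.

Apply Lemma~\ref{lem:chain} to the functions $h$ themselves, with $M=9L$. Do this once with $D(h)=D(\{Y<h(X)\})$ and once with $D(h)=D(\{Y>h(X)\})$. With probability at least $1-\delta$, every band $C=[l,u]$ satisfies
\[
|P_n(u-l)-V(C)|\le K_0\sqrt L\,r(D(C)).
\]
Work on this event and on \eqref{eq:dev}. As in Step~1 of the proof of Theorem~\ref{thm:main}, every $C=[l,u]$ in the infimum is feasible. Writing $\Ch_0=[\hat l,\hat u]$, we obtain
\begin{align*}
V(\Ch_0)&\le P_n(\hat u-\hat l)+\kappa\sqrt L\,r(\Dh(\Ch_0))\\
&\le P_n(u-l)+\kappa\sqrt L\,r(\Dh(C))\ \le\ V(C)+K\sqrt L\,r(\tau(C)).
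\end{align*}
Step~2 of that proof is unchanged, and \eqref{eq:cal} gives the first claim.

The band $[q_a,q_{a+1-\alpha+\eps}]$ has coverage $1-\alpha+\eps$ and $\tau=0$. It lies in $[0,1]$, so $q_{a+1-\alpha+\eps}-q_{a+1-\alpha}\le L\eps$. Since $K\sqrt L\,r(0)\le L\eps$, the second claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

It suffices to prove \eqref{eq:dev}, since the proof of Theorem~\ref{thm:main} uses only \eqref{eq:dev}, \eqref{eq:cal} and $D\le\tau$. The bound on $|\Dh-D|$ is Lemma~\ref{lem:facts}(a), applied to the i.i.d.\ pairs.

\underline{\textbf{Step 1}: an analogue of Lemma~\ref{lem:rigid}.} Let $f,f_0\in\cF$ and $A\in\cA$. We claim that some translate $A_0$ of $A$ satisfies
\begin{equation}\label{eq:rigid2}
P\big(\{Y-f(X)\in A\}\sd\{Y-f_0(X)\in A_0\}\big)\le2D(f)+2D(f_0).
\end{equation}
Let $g=f-f_0$, $w=g(X)-g(X')$ and $S_\pm=A\pm\R_+w$. Write $R,R'$ for the residuals of $f$ and $R_0,R_0'$ for those of $f_0$. Then $R+w=R_0-g(X')$ and $R'=R_0'-g(X')$. Use the test with $a=1$ for $f_0$ and the test with $a=0$ for $f$:
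\[
|\PP(R+w\in S_\pm)-\PP(R'\in S_\pm)|\le D(f_0),\qquad|\PP(R'\in S_\pm)-\PP(R\in S_\pm)|\le D(f).
\]

If $R\in S_+$, then $R+w\in S_+$. If $R\in S_+$ and $R+w\in A$, then $R$ lies on a segment between two points of $A$, so $R\in A$ by convexity. The same reasoning applies to $S_-$, with $R$ and $R+w$ exchanged. Therefore
\begin{align*}
\1\{R+w\in A,\ R\notin A\}&\le\1\{R+w\in S_+\}-\1\{R\in S_+\},\\
\1\{R\in A,\ R+w\notin A\}&\le\1\{R\in S_-\}-\1\{R+w\in S_-\}.
\end{align*}
Add these inequalities and take expectations:
\[
\PP\big(\{R\in A\}\sd\{R_0\in A+g(X')\}\big)\le2D(f)+2D(f_0).
\]
As $X'$ is independent of $(X,Y)$, the same bound holds for some fixed value $x'$ of $X'$. This is \eqref{eq:rigid2}, with $A_0=A+g(x')$.

\underline{\textbf{Step 2}: chaining.} Fix $\rho\in(0,1]$. If some $f_0$ has $D(f_0)\le\rho$, fix one. By \eqref{eq:rigid2}, every event $\{Y-f(X)\in A\}$ with $D(f)\le\rho$ is within $4\rho$ of an event $\{Y-f_0(X)\in A_0\}$ with $A_0\in\cA$. The latter events have VC dimension at most $k$. By Lemma~\ref{lem:facts}(c), the former can therefore be partitioned into at most $(60/\rho)^k$ parts of diameter at most $9\rho$.

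The events $\{Y-f(X)\in A\}$ have VC dimension at most $d$, as one sees by taking $g=0$ in the hypothesis. Lemma~\ref{lem:chain} now gives the first inequality of \eqref{eq:dev}. \qed

\section{Additional results}

\subsection{Nonparametric profiles}\label{app:mono}

We prove Remark~\ref{rem:mono}. The pseudo-dimension of $\Pi$ was used in two places.

The first is the bound $\sup_{G,\pi}|(P_n-P)(\1_G\pi)|\lesssim\sqrt v$. It still holds: apply Lemma~\ref{lem:facts}(a) to the sets $G\cap\{\pi>s\}$ and integrate over $s$.

The second is the partition of $\Pi$ at scale $\rho=2^{-j}$. Partition the level sets by Lemma~\ref{lem:facts}(c). Group the functions $\pi$ according to the parts that contain $\{\pi>i\rho\}$, for $i=1,\dots,2^j$. Since $0\le\pi-\rho\sum_i\1\{\pi>i\rho\}\le\rho$, each group has $L^1$-diameter at most $2\rho$. There are at most $(60\cdot2^j)^{k2^j}$ groups.

In \eqref{eq:link}, the quantity $j\ell$ is therefore replaced by $2^jj\ell$. As $2^J\le v^{-1/2}\le\sqrt{n/\ell}$, the links sum to at most a constant times
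\[
\sum_{j=1}^{J}\Big(\sqrt{Mj\ell/n}+2^jj\ell/n\Big)\lesssim(1+J)^{3/2}\sqrt{M\ell/n}.
\]
Since $1+J\lesssim\log(e/v)$, this is the announced factor. The rest of the proofs is unchanged. \qed

\subsection{Dimensions for ellipsoids}

Let $A=\{y:(y-\mu)^\top\Sigma(y-\mu)\le1\}$ with $\Sigma$ positive definite, and put $z=y-\mu$. Minimizing a quadratic over a half-line shows that $y\in A+\R_+w$ if and only if
\[
z^\top\Sigma z\le1\qquad\text{or}\qquad\Big(z^\top\Sigma w>0\ \text{ and }\ (z^\top\Sigma z-1)\,w^\top\Sigma w\le(z^\top\Sigma w)^2\Big).
\]
For affine $\cF$, each event of Theorem~\ref{thm:multi} is thus described by a bounded number of polynomial inequalities of bounded degree in $O(q(p+q))$ real parameters. The VC dimension of such a class is at most a constant times the number of parameters \cite{gj}. This gives $d\lesssim q(p+q)$, and likewise $k\lesssim q^2$.

\end{document}
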